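\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Rem}{Rem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Inflation for Moments of Weighted Sums of\\ Bounded Exchangeable Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

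\maketitle

\begin{abstract}
Consider a weighted sum of $N$ bounded random variables, centered by their average. Lee and Kim showed that passing from i.i.d.\ to exchangeable variables inflates its worst-case sub-Gaussian norm by at most $1+O(1/N)$, and that this rate is optimal. We determine how far the rate extends. For the $L^p$ norm with fixed $p\ge1$, the optimal excess inflation, uniformly over the weights, is of order $1/N$ exactly when $p=2$ or $p\ge3$. For all other $p$ it is of the larger order $N^{-(p+1)/4}$. For $1<p<3$ we find the exact leading constant, which is attained by the mean of a sample of size proportional to $\sqrt N$. For arbitrary convex test functions the optimal excess is of order $N^{-1/2}$, and the truncated powers $(x-t)_+^\alpha$, $t\in\R$, of any fixed degree $\alpha\ge1$ already force this order.
\end{abstract}

\section{Introduction}

Much is known about a weighted sum $a^\top Y$ of i.i.d.\ variables $Y_1,\ldots,Y_N\in[-1,1]$. When the weights add up to zero, the inequality of \citet{hoeffding} reads
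\begin{align*}
\E\bigl[e^{\lambda a^\top Y}\bigr]\le\exp\bigl\{\lambda^2\|a\|_2^2/2\bigr\},\qquad\lambda\in\R.
\end{align*}
Other convex functions give finer information than the moment generating function (MGF). Absolute powers lead to the Khintchine and Rosenthal inequalities, and truncated powers lead to the sharper tail bounds of \citet{bentkus} and \citet{pinelis}.

In survey sampling, permutation testing and conformal prediction, the observations $X_1,\ldots,X_N$ are only exchangeable. The usual statistic there is $\sum_{i=1}^n w_i(X_i-\bar X_N)$, which equals $a^\top X$ for a vector $a\in\R^N$ with zero sum. It involves all $N$ variables, so the finite de Finetti theorem of \citet{df} does not reduce it to the i.i.d.\ case. For equal weights, MGF bounds were given by \citet{serfling} and \citet{bm}. For general weights, \citet{barber} proved that Hoeffding's bound holds once its exponent is multiplied by $1+O((\log N)/N)$. \citet{lk} then showed that the best such factor $C_N^\star$ satisfies
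\begin{align*}
1+\frac1N\le C_N^\star\le1+\frac{3}{2N}+O(N^{-2}).
\end{align*}
This suggests a stronger principle: perhaps every convex moment bound for i.i.d.\ variables remains true under exchangeability after the weights are inflated by $1+O(1/N)$.

We show that this principle fails, and we find the correct rates. Let $\kappa_{N,p}$ be the largest ratio, over all zero-sum weights, between the worst-case $L^p$ norm under exchangeability and the worst-case $L^p$ norm under i.i.d.\ sampling. Then, for fixed $p$,
\begin{align*}
\kappa_{N,p}-1\asymp
\begin{cases}
N^{-(p+1)/4}, & 1\le p<3,\ p\ne2,\\
N^{-1}, & p=2\text{ or }p\ge3.
\end{cases}
\end{align*}
For $1<p<3$ we also compute the limit of $N^{(p+1)/4}(\kappa_{N,p}-1)$. For the class of all convex functions, and for truncated powers of any fixed degree, the rate is $N^{-1/2}$.

The lower bounds come from the two-level weights that \citet{lk} identified as extremal for the MGF. If $m$ items are drawn from a binary population with $k$ ones, their centered sum lies on the lattice $\Z-mk/N$. Its moments oscillate as $k$ moves the lattice, and an exchangeable law can fix $k$ at a peak. Under an i.i.d.\ law, $k$ fluctuates by about $\sqrt N$, which flattens the peaks once $m$ reaches $\sqrt N$. The oscillation itself is classical. It is visible in de Moivre's formula for the mean absolute deviation of the binomial law \citep{dz} and in lattice corrections to the central limit theorem \citep{esseen,vonbahr}. Our main task is to show that no other weights do worse. We do this through identities for adding and removing one element of a random subset, in the spirit of \citet{stein}, and a local limit theorem for arbitrary weights.

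Moments on a Hamming slice have also been studied through Khintchine inequalities. \citet{spektor} proved such an inequality for $p\ge2$, \citet{hs} studied its best constant for even $p$, and \citet{ix} found the sharp lower constant for $p=1$. Those results compare a moment with a Euclidean norm of the weights, whereas we compare it with the i.i.d.\ moment for the same weights. In other directions, \citet{cb} extend Barber's bound to tensors and matrices, and \citet{lin} show that Hoeffding's bound for zero-sum weights needs no inflation under infinite exchangeability.

We state our results in Section~\ref{sec:main} and prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Section~\ref{sec:aux} contains the supporting estimates and the proof of Theorem~\ref{thm:convex}.

\section{Main Results}\label{sec:main}

Let $N\ge2$ and $\one^\perp=\{a\in\R^N:\sum_i a_i=0\}$. For $a\in\one^\perp$ and a convex function $\phi:\R\to\R$, define
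\begin{align*}
\calE(\phi,a)=\sup_{X\text{ exchangeable}}\E\phi(a^\top X),
\qquad
\calI(\phi,a)=\sup_{Y\text{ i.i.d.}}\E\phi(a^\top Y),
\end{align*}
where $X$ and $Y$ take values in $[-1,1]^N$. The optimal inflation for a family $\calF$ of convex functions is
\begin{align*}
\kappa_N(\calF)=\inf\bigl\{\kappa\ge1:\ \calE(\phi,a)\le\calI(\phi,\kappa a)\text{ for all }\phi\in\calF,\ a\in\one^\perp\bigr\}.
\end{align*}
Since $a^\top Y$ has mean zero, $\calI(\phi,\kappa a)$ is nondecreasing in $\kappa\ge0$. For the single function $|x|^p$, the definition becomes
\begin{align}
\kappa_{N,p}=\max_{a\in\one^\perp\setminus\{0\}}
\frac{\sup_{X\text{ exchangeable}}\|a^\top X\|_{L^p}}{\sup_{Y\text{ i.i.d.}}\|a^\top Y\|_{L^p}}.
\label{eq:kappa}
\end{align}
For $1\le p<3$ and $s\ge0$, set
\begin{align*}
\omega_p(s)=\frac{4\Gamma(p+1)|\sin(\pi p/2)|}{(2\pi)^{p+1}}
\sum_{\ell=1}^\infty\varsigma^{\ell-1}\,\frac{1-e^{-2\pi^2\ell^2s^2}}{\ell^{p+1}},
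\qquad
c_p=\max_{s>0}\frac{s^{-(p+1)/2}\,\omega_p(s)}{p\,\Gamma((p+1)/2)},
\end{align*}
where $\varsigma=-1$ if $p<2$ and $\varsigma=1$ otherwise. By Lemma~\ref{lem:periodic} below, the maximum is attained, and $c_p>0$ unless $p=2$.

\begin{theorem}\label{thm:main}
Fix $p\ge1$.
\begin{enumerate}
\item[(i)] If $1<p<3$, then
\begin{align*}
\lim_{N\to\infty}N^{(p+1)/4}(\kappa_{N,p}-1)=c_p.
\end{align*}
\item[(ii)] If $p=1$, then $c_1-o(1)\le\sqrt N(\kappa_{N,1}-1)\le C$ for an absolute constant $C$.
\item[(iii)] If $p=2$ or $p\ge3$, then $(1+1/N)^{1/p}\le\kappa_{N,p}\le1+C/N$, where $C$ depends only on $p$.
\end{enumerate}
The lower bounds in (i) and (ii) are achieved by $a^\top X=\bar X_m-\bar X_N$, where $\bar X_m$ is the mean of the first $m=\lfloor2s\sqrt N\rfloor$ coordinates and $s$ attains the maximum defining $c_p$.
\end{theorem}

The proof gives a lower bound for every $s>0$; see \eqref{eq:lower}. For $p=1$ we have $\omega_1(s)\ge1/12-\pi^{-2}e^{-2\pi^2s^2}$, and the choice $s=0.29$ gives a concrete example.

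\begin{corollary}
Let $m=\lfloor0.58\sqrt N\rfloor$. For all large $N$, there is an exchangeable $X\in[-1,1]^N$ such that every i.i.d.\ vector $Y\in[-1,1]^N$ satisfies
\begin{align*}
\E|\bar X_m-\bar X_N|\ge\Bigl(1+\frac{0.22}{\sqrt N}\Bigr)\E|\bar Y_m-\bar Y_N|.
\end{align*}
\end{corollary}

\paragraph{Comparison with Theorem~1 of \citet{lk}.}
Replace the $L^p$ norm in \eqref{eq:kappa} by the sub-Gaussian norm, that is, the square root of the optimal variance proxy. The denominator becomes $\|a\|_2$, so the maximum is exactly $\sqrt{C_N^\star}$. Thus $\kappa_{N,p}^2$ is the $L^p$ counterpart of their constant, and their lower bound on $C_N^\star$ is $\kappa_{N,2}^2$. Theorem~\ref{thm:main} shows that their rate holds for every fixed $p\ge3$, and that below $3$ it holds only for the variance.

\paragraph{General convex functions.}
In view of Theorem~\ref{thm:main}, one might expect the rate $1/N$ for all sufficiently smooth test functions. This is false. Let $\calF_{\mathrm{cx}}$ be the family of all convex functions on $\R$, and let $\calF_\alpha=\{x\mapsto(x-t)_+^\alpha:t\in\R\}$.

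\begin{theorem}\label{thm:convex}
For every $\alpha\ge1$ there is $\delta_\alpha>0$ such that, for all sufficiently large $N$,
\begin{align*}
1+\frac{\delta_\alpha}{\sqrt N}\le\kappa_N(\calF_\alpha)\le\kappa_N(\calF_{\mathrm{cx}})\le\Bigl(1-\frac5{\sqrt N}\Bigr)^{-1}.
\end{align*}
The last inequality holds for all $N>25$.
\end{theorem}

The lower bound again uses a sample mean, now with a threshold $t$ of order $N^{1/4}$ standard deviations.

\begin{remark}
These examples are consistent with the comparison of sampling with and without replacement in \citet[Theorem~4]{hoeffding}. That theorem compares $\bar X_m-\bar X_N$ with $\bar Y_m-\E Y_1$, and so gives up the variance correction $1-m/N$. We keep this correction, as does the projected variance proxy of \citet{lk}.
\end{remark}

\begin{remark}
We do not prove that $c_1$ is the exact constant for $p=1$. We also do not determine the leading constants for $p\ge3$ or in Theorem~\ref{thm:convex}, or whether $C$ in Theorem~\ref{thm:main}(iii) can be taken independent of $p$.
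\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We first express both suprema through one sequence indexed by Hamming slices. The regularity of this sequence (Proposition~\ref{prop:regular}) gives the orders of the upper bounds. We then analyze the sample mean, and finally use a local limit theorem (Proposition~\ref{prop:local}) to show that it is asymptotically extremal. The constant $C$ may depend on $p$ and may change between lines. We write $Z$ for a standard normal variable and $\gamma_p=\E|Z|^p=2^{p/2}\Gamma((p+1)/2)/\sqrt\pi$.

\paragraph{Reduction to a sequence.}
Because $a\in\one^\perp$, an affine change of the interval $[-1,1]$ only rescales $a$. In the rest of the paper, $\calE$ and $\calI$ are therefore taken over $[0,1]$-valued variables. Let $S_0\subset S_1\subset\cdots\subset S_N$ be the initial segments of a uniformly random ordering of $\{1,\ldots,N\}$, let $K_q\sim\mathrm{Binomial}(N,q)$ be independent of them, and put
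\begin{align*}
T_k=\sum_{i\in S_k}a_i,\qquad F_\phi(k)=\E\phi(T_k).
\end{align*}
Round the variables to $\{0,1\}$, conditionally independently and without bias. This preserves both exchangeability and the i.i.d.\ property, and by Jensen's inequality it does not decrease the expectation of a convex function. Hence
\begin{align}
\calE(\phi,a)=\max_{0\le k\le N}F_\phi(k),\qquad\calI(\phi,a)=\max_{0\le q\le1}\E F_\phi(K_q).
\label{eq:reduction}
\end{align}
Normalize $\|a\|_2=1$. Then
\begin{align}
\E T_k=0,\qquad\E T_k^2=\frac{k(N-k)}{N(N-1)}\le1,\qquad\sup_{N,a,k}\E|T_k|^r<\infty\quad\text{for each }r\ge0,
\label{eq:moments}
\end{align}
where the last bound follows from $\E e^{\lambda T_k}\le e^{C_N^\star\lambda^2/8}$.

In this section, $F$, $\calE$ and $\calI$ refer to $\phi(x)=|x|^p$. For independent random signs $\epsilon_i$, the choice $q=1/2$ and Khintchine's inequality give
\begin{align}
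\calI\ge2^{-p}\,\E\Bigl|\sum_ia_i\epsilon_i\Bigr|^p\ge1/C.
\label{eq:khintchine}
\end{align}
On the other hand, $F(k)\le C(\E T_k^2)^{1/2}$ by Cauchy--Schwarz and \eqref{eq:moments}. So any maximizer $k_0$ of $F$ lies in $[\eta N,(1-\eta)N]$ for some $\eta=\eta(p)>0$. With $K=K_{k_0/N}$, we have
\begin{align}
(\calE/\calI)^{1/p}-1\le\frac{\calE-\calI}{p\,\calI}\le\frac{F(k_0)-\E F(K)}{p\,\calI}.
\label{eq:gap}
\end{align}

\paragraph{Orders of magnitude.}
Note that $\E K=k_0$ and $\Var K\le N$. If $p=2$ or $p\ge3$, Proposition~\ref{prop:regular}(b) gives $F(k_0)-\E F(K)\le C/N$, which proves the upper bound in (iii). For the lower bound, take the unnormalized vector $a=(1,-1,0,\ldots,0)$. Then $\calI=1/2$ and
\begin{align*}
\calE=\max_k\frac{2k(N-k)}{N(N-1)}\ge\frac{N+1}{2N}.
\end{align*}

From now on, let $1\le p<3$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $h>0$, separate the singularity of $|x|^p$ by writing
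\begin{align}
|x|^p=r_h(x)+g_h(x),\qquad r_h(x)=|x|^p\chi(x/h).
\label{eq:split}
\end{align}
For $h\le1$, Proposition~\ref{prop:regular}(c) gives
\begin{align}
|F_{r_h}(k_0)-\E F_{r_h}(K)|\le\frac{Ch^{p-1}}{\sqrt N},
\qquad
|F_{g_h}(k_0)-\E F_{g_h}(K)|\le\frac{C\,\Theta(h)}{N},
\label{eq:two-parts}
\end{align}
where
\begin{align}
\Theta(h)=1+h^{p-2}+h^{p-3}\sum_{i=1}^Na_i^2\,\rho(a_i/h)\le Ch^{p-3}
\label{eq:theta}
\end{align}
and $\rho$ is a fixed bounded nonnegative function that vanishes at infinity. Taking $h=N^{-1/4}$ yields $\kappa_{N,p}-1\le CN^{-(p+1)/4}$. This includes the upper bound in (ii).

\paragraph{The sample mean.}
Fix $s>0$, and set $m=\lfloor2s\sqrt N\rfloor$ and $\sigma^2=m(1-m/N)$. Take $a_i=(\one\{i\le m\}-m/N)/\sigma$. Then
\begin{align*}
T_k=\frac{H_k-mk/N}{\sigma},\qquad H_k=|S_k\cap\{1,\ldots,m\}|.
\end{align*}
Since $\max_i|a_i|\to0$, the central limit theorem and \eqref{eq:moments} give $\E F(K_q)=\{q(1-q)\}^{p/2}\gamma_p+o(1)$ uniformly in $q$. Thus the maximizing $q=q_N$ in \eqref{eq:reduction} tends to $1/2$, and $\calI\to2^{-p}\gamma_p$.

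Fix $M>0$, put $h=M/\sigma$, and let $Q_M(x)=\sum_{\ell\in\Z}r_M(x+\ell)$. This function is continuous, even and $1$-periodic. Choose integers $k_-\le Nq\le k_+$ within $2N/m$ of $Nq$ such that each of $mk_\pm/N$ is within $m/N$ of a maximizer of $Q_M$. Let $K'$ take the values $k_\pm$ and have mean $Nq$. Then
\begin{align*}
\calE-\calI\ge\E F(K')-\E F(K_q).
\end{align*}
The variables $K'$ and $K_q$ have the same mean, and their variances are at most $C_sN$, where $C_s$ depends only on $p$ and $s$. Apply Proposition~\ref{prop:regular}(c) with base point $\lfloor Nq\rfloor$. The linear terms cancel, and since $\sigma^4\le4s^2N$ we obtain
\begin{align*}
|\E F_{g_h}(K')-\E F_{g_h}(K_q)|\le C_sh^{p-3}/N\le C_sM^{p-3}\sigma^{-p-1}.
\end{align*}
For the singular part, Lemma~\ref{lem:stirling} gives, uniformly for $|k-Nq|\le N^{2/3}$,
\begin{align*}
\sigma^{p+1}F_{r_h}(k)=\sigma\sum_j\mP\{H_k=j\}\,r_M(j-mk/N)=\sqrt{2/\pi}\,Q_M(mk/N)+o(1).
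\end{align*}
The variable $K_q$ leaves this range with probability at most $2e^{-2N^{1/3}}$, and $mK_q/N-mq$ converges in law to $sZ$. Therefore
\begin{align*}
\liminf_{N\to\infty}\sigma^{p+1}(\calE-\calI)\ge\sqrt{2/\pi}\,\Bigl\{\max_xQ_M(x)-\max_x\E Q_M(x+sZ)\Bigr\}-C_sM^{p-3}.
\end{align*}
By Lemma~\ref{lem:periodic}, the right side tends to $\sqrt{2/\pi}\,\omega_p(s)$ as $M\to\infty$. Using $\sigma^2\sim2s\sqrt N$, we conclude that
\begin{align}
\liminf_{N\to\infty}N^{(p+1)/4}\bigl\{(\calE/\calI)^{1/p}-1\bigr\}
\ge\frac{\sqrt{2/\pi}\,(2s)^{-(p+1)/2}\omega_p(s)}{p\,2^{-p}\gamma_p}
=\frac{s^{-(p+1)/2}\omega_p(s)}{p\,\Gamma((p+1)/2)}.
\label{eq:lower}
\end{align}
This proves the lower bounds in (i) and (ii).

\paragraph{The matching upper constant.}
Let $1<p<3$. For each $N$, take a unit vector $a$ attaining $\kappa_{N,p}$, with $k_0$ and $K$ as in \eqref{eq:gap}. Record the weights at the scale $N^{-1/4}$ in the probability measure
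\begin{align}
\nu_N=\sum_{i=1}^Na_i^2\,\delta_{b_i},\qquad b_i=N^{1/4}a_i.
\label{eq:nu}
\end{align}
Pass to a subsequence along which $N^{(p+1)/4}(\kappa_{N,p}-1)$ tends to its upper limit, $k_0/N\to q\in(0,1)$, and $\nu_N$ converges vaguely to a measure $\nu$ of total mass $\tau^2\in[0,1]$. Put $v=q(1-q)$ and
\begin{align*}
G=\limsup_{N\to\infty}N^{(p+1)/4}\{F(k_0)-\E F(K)\}.
\end{align*}
We use \eqref{eq:split} with $h=MN^{-1/4}$ for fixed $M>0$.

If $\tau=0$, then $\int\rho(b/M)\,\nu_N(db)\to0$, so $\Theta(h)=o(h^{p-3})$. By \eqref{eq:two-parts}, $G\le CM^{p-1}$. Letting $M\to0$ gives $G=0$, which suffices by \eqref{eq:khintchine} and \eqref{eq:gap}.

Suppose that $\tau>0$. Pass to the further subsequence of Proposition~\ref{prop:local}, with its parameters $d$, $\beta$ and $\mu$, and define $G$ along it. Since $\mu$ is $d$-periodic,
\begin{align*}
N^{(p+1)/4}F_{r_h}\bigl(k_0+\lfloor z\sqrt N\rfloor\bigr)\longrightarrow
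\int r_M(x-\beta z)\,\mu(dx)=d^p\int_{[0,d)}Q_{M/d}\Bigl(\frac{x-\beta z}{d}\Bigr)\mu(dx).
\end{align*}
The Lipschitz bound in Proposition~\ref{prop:regular}(c) makes this convergence locally uniform in $z$, and it shows that the left side grows at most linearly in $|z|$, uniformly in $N$. Also, $(K-k_0)/\sqrt N$ has bounded second moment and converges in law to $\sqrt vZ$. We may therefore take expectations. Together with the bound on $g_h$ in \eqref{eq:two-parts}, this gives
\begin{align*}
G\le d^p\mu([0,d))\max_x\bigl\{Q_{M/d}(x)-\E Q_{M/d}(x+sZ)\bigr\}+CM^{p-3},
\qquad s=\frac{|\beta|\sqrt v}{d}.
\end{align*}
Let $M\to\infty$. If $\beta=0$, then $G=0$. Otherwise, $|\beta|\le\tau^2/d$ implies $d^2\le\tau^2\sqrt v/s$, and Lemma~\ref{lem:periodic} and the bound on $\mu([0,d))$ give
\begin{align*}
G\le\frac{d^{p+1}\omega_p(s)}{\tau\sqrt{2\pi v}}
\le\frac{\tau^pv^{(p-1)/4}}{\sqrt{2\pi}}\,s^{-(p+1)/2}\omega_p(s).
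\end{align*}
It remains to bound $\calI$ from below. By Jensen's inequality, we may discard the terms with $|b_i|>B$ in \eqref{eq:khintchine}. Applying the central limit theorem to the rest and letting $B\to\infty$ gives $\liminf\calI\ge(\tau/2)^p\gamma_p$. Hence, by \eqref{eq:gap},
\begin{align*}
\limsup_{N\to\infty}N^{(p+1)/4}(\kappa_{N,p}-1)\le\frac{G}{p(\tau/2)^p\gamma_p}\le(4v)^{(p-1)/4}c_p\le c_p.
\end{align*}
This proves (i).
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

For a function $f$ and $b\in\R$, write
\begin{align*}
D_bf(x)=f(x+b)-f(x),\qquad R_bf(x)=D_bf(x)-bf'(x).
\end{align*}
For convex $f$, we let $f'$ be the right derivative, and then $R_bf\ge0$. If $f'$ is locally absolutely continuous, then
\begin{align}
R_bf(x)=b^2\int_0^1(1-u)f''(x+ub)\,du.
\label{eq:taylor}
\end{align}
The weights inside $S_k$ add up to $T_k$, and those outside add up to $-T_k$. Adding or removing a uniformly chosen element therefore gives
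\begin{align}
(N-k)\{F_f(k+1)-F_f(k)\}&=-\E[T_kf'(T_k)]+\E\sum_{i\notin S_k}R_{a_i}f(T_k),
\label{eq:add}\\
k\{F_f(k-1)-F_f(k)\}&=-\E[T_kf'(T_k)]+\E\sum_{i\in S_k}R_{-a_i}f(T_k).
\label{eq:remove}
\end{align}

Our first proposition turns these identities into regularity estimates that are uniform in the weights. Write $\Delta F_f(k)=F_f(k+1)-F_f(k)$ and, for a base point $k_0$,
\begin{align*}
\Rem_f(k)=F_f(k)-F_f(k_0)-(k-k_0)\Delta F_f(k_0).
\end{align*}

\begin{proposition}\label{prop:regular}
Let $a\in\one^\perp$ be a unit vector, let $\eta>0$, and let $k_0,k$ be integers with $\eta N\le k_0\le(1-\eta)N$ and $0\le k\le N$. The following bounds hold with $C$ depending only on $\eta$ and $p$.
\begin{enumerate}
\item[(a)] If $\psi$ is convex and $L$-Lipschitz, then $|F_\psi(k)-F_\psi(k_0)|\le CL|k-k_0|/N$.
\item[(b)] If $p=2$ or $p\ge3$, then $\Rem_{|x|^p}(k)\ge-C(k-k_0)^2/N^2$.
\item[(c)] If $1\le p<3$ and $0<h\le1$, then the functions in \eqref{eq:split} satisfy
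\begin{align*}
|F_{r_h}(k)-F_{r_h}(k_0)|\le Ch^{p-1}\frac{|k-k_0|}{N},
\qquad
|\Rem_{g_h}(k)|\le C\,\Theta(h)\frac{(k-k_0)^2}{N^2}.
\end{align*}
Here $\Theta$ is given by \eqref{eq:theta} with $\rho(b)=b^{-2}\|R_bg_1''\|_{L^1(\R)}$ and $\rho(0)=0$. The function $\rho$ is bounded and vanishes at infinity.
\end{enumerate}
\end{proposition}

\begin{proof}
Call an index $n$ \emph{central} if $|n-k_0|\le\eta N/2$.

\emph{First differences.} For $\psi$ as in (a), the last terms in \eqref{eq:add} and \eqref{eq:remove} are nonnegative, and $\E|T_n|\le1$. Thus $-L/(N-n)\le\Delta F_\psi(n)\le L/(n+1)$. Summing proves (a) for central $k$. For other $k$, use $|F_\psi-\psi(0)|\le L$. Substituting the upper bound on $\Delta F_\psi(n)$ back into \eqref{eq:add} also gives
\begin{align}
\E\sum_{i\notin S_n}R_{a_i}\psi(T_n)\le CL\qquad\text{for central }n.
\label{eq:key}
\end{align}
Since $r_1'$ has bounded variation, $r_h=h^pr_1(\cdot/h)$ is a difference of two convex $Ch^{p-1}$-Lipschitz functions. So (a) implies the first bound in (c).

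\emph{Second differences.} Take $\phi=|x|^p$ and $A=1$ in case (b), and $\phi=g_h$ and $A=1+h^{p-2}$ in case (c). We have $|g_h^{(j)}(x)|\le C|x|^{p-j}\one\{|x|\ge h/2\}$ for $0\le j\le4$. Hence, in both cases,
\begin{align}
|\phi(x)|+|x\phi'(x)|+|\phi''(x)|+|x\phi'''(x)|\le CA(1+|x|)^p,\qquad x\ne0.
\label{eq:growth}
\end{align}
Let $n\le N-2$ be central, write $T=T_n$, and let unmarked sums run over indices outside $S_n$. Adding two elements to $S_n$ shows that $(N-n)(N-n-1)\Delta^2F_\phi(n)=\E\sum_{i\ne j}D_{a_i}D_{a_j}\phi(T)$. For fixed $S_n$, we have the operator identity $\sum_iD_{a_i}=-T\frac{d}{dx}+\sum_iR_{a_i}$, in which $T$ is a constant. Squaring it and subtracting the diagonal terms gives
\begin{equation}
\begin{split}
(N-n)(N-n-1)\Delta^2F_\phi(n)={}&\E\sum_{i,j}R_{a_i}R_{a_j}\phi(T)\\
&+\E\Bigl[T^2\phi''(T)-2T\sum_iR_{a_i}\phi'(T)-\sum_iD_{a_i}^2\phi(T)\Bigr].
\end{split}
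\label{eq:second}
\end{equation}
We claim that both $|D_{a_i}^2\phi(T)|$ and $|TR_{a_i}\phi'(T)|$ are at most $CAa_i^2(1+|T|)^p$. For the first, use the bound on $\phi''$ in \eqref{eq:growth}. The same bound handles the second when $|T|\le2|a_i|$. When $|T|>2|a_i|$, use \eqref{eq:taylor}, the inequality $|T|\le2|T+ua_i|$, and the bound on $x\phi'''$. By \eqref{eq:moments}, the second expectation in \eqref{eq:second} is therefore at most $CA$ in absolute value.

In case (b), $\phi''$ is convex. Then $R_{a_j}\phi$ is convex, so $R_{a_i}R_{a_j}\phi\ge0$ and $\Delta^2F_\phi(n)\ge-C/N^2$.

In case (c), define a convex function $\psi$ by $\psi''=\sum_{j=1}^N|R_{a_j}\phi''|$ and $\psi'(-\infty)=0$. By scaling, its Lipschitz constant is
\begin{align*}
\sum_{j=1}^N\|R_{a_j}g_h''\|_{L^1(\R)}=h^{p-3}\sum_{j=1}^Na_j^2\rho(a_j/h).
\end{align*}
By \eqref{eq:taylor}, $|\sum_jR_{a_i}R_{a_j}\phi|\le R_{a_i}\psi$ for every $i$ and every value of $S_n$. Since $\psi$ does not depend on $S_n$, we may apply \eqref{eq:key}, and we obtain $|\Delta^2F_\phi(n)|\le C\Theta(h)/N^2$.

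For central $k$, $\Rem_\phi(k)$ is a nonnegative combination of these second differences with total weight at most $(k-k_0)^2$. This proves the remainder bounds for central $k$. For other $k$, they follow from $|F_\phi|\le CA$ and $|\Delta F_\phi(k_0)|\le CA/N$, which are consequences of \eqref{eq:growth} and \eqref{eq:add}.

\emph{The function $\rho$.} By \eqref{eq:taylor}, $\rho(b)$ is the $L^1$ norm of $g_1^{(4)}*\zeta_b$, where $\zeta_b=|b|^{-1}\zeta(\cdot/b)$ for a fixed integrable $\zeta$. Since $p<3$, the function $g_1^{(4)}$ is integrable and has integral zero. Thus
\begin{align*}
\rho(b)\le\int|g_1^{(4)}(y)|\,\|\zeta(\cdot-y/b)-\zeta\|_{L^1(\R)}\,dy,
\end{align*}
which is bounded and tends to zero as $|b|\to\infty$.
\end{proof}

The next proposition describes the law of $T_k$ in a window of width $N^{-1/4}$, provided that a positive share of $\|a\|_2^2$ comes from weights of at most this order. In the limit, changing $k$ can only translate a periodic pattern, and the speed is constrained by the period. The sample mean has the largest speed allowed.

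\begin{proposition}\label{prop:local}
Along a sequence $N\to\infty$, let $a\in\one^\perp$ be unit vectors, let $k_0/N\to q\in(0,1)$, and put $v=q(1-q)$. Suppose that the measures $\nu_N$ in \eqref{eq:nu} converge vaguely to a measure $\nu$ of mass $\tau^2>0$. Then there are a subsequence, numbers $d>0$ and $\beta\in\R$, and a $d$-periodic measure $\mu$ on $\R$ with
\begin{align*}
|\beta|\le\frac{\tau^2}{d},\qquad\mu([0,d))\le\frac{d}{\tau\sqrt{2\pi v}},
\end{align*}
such that, for every $z\in\R$ and every continuous $f$ with compact support,
\begin{align*}
N^{1/4}\,\E f\bigl(N^{1/4}T_{k_0+\lfloor z\sqrt N\rfloor}\bigr)\longrightarrow\int f(x-\beta z)\,\mu(dx).
\end{align*}
\end{proposition}

\begin{proof}
Let $W_k=N^{1/4}T_k$, and let $\mu_{N,k}$ be $N^{1/4}$ times the law of $W_k$. All estimates below are uniform for $(k-k_0)/\sqrt N$ in a bounded set.

\emph{Compactness.} We use the Berry--Esseen theorem of \citet{hoglund}. It states that if a fraction $\theta\in(0,1)$ of a population $(y_i)$ with $\sum y_i=0$ and $\sum y_i^2=1$ is sampled without replacement, then the sample sum is within Kolmogorov distance $C\{\theta(1-\theta)\}^{-1/2}\sum|y_i|^3$ of the centered normal law with variance $\theta(1-\theta)$.

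Choose $B>0$ with $\nu(\{\pm B\})=0$ and $\tau_B^2:=\nu([-B,B])>0$. At most $\sqrt N/B^2$ indices have $|b_i|>B$, and their weights $|a_i|$ add up to at most $N^{1/4}/B$. The other weights therefore have mean $O(N^{-3/4})$. After centering, their sum of squares tends to $\tau_B^2$, and their sum of absolute cubes is $O(N^{-1/4})$. Conditionally on $S_k\cap\{i:|b_i|>B\}$, these other weights are sampled without replacement, with sampling fraction $q+o(1)$. Hence, uniformly over intervals $J$,
\begin{align}
\mu_{N,k}(J)\le\frac{(1+o(1))|J|}{\tau_B\sqrt{2\pi v}}+C_B,
\label{eq:local-mass}
\end{align}
where $C_B$ does not depend on $N$ or $J$. Every $f\in C_c^\infty(\R)$ is a difference of convex Lipschitz functions, so Proposition~\ref{prop:regular}(a) gives $\mu_{N,k+1}(f)-\mu_{N,k}(f)=O(N^{-1/2})$. By a diagonal argument, there is a subsequence along which $\mu_{N,k_0+\lfloor z\sqrt N\rfloor}$ converges vaguely to a measure $\mu_z$ for every $z$. The limits are vaguely continuous in $z$ and satisfy \eqref{eq:local-mass} without the $o(1)$ term.

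\emph{Two evolution equations.} Fix $f\in C_c^\infty(\R)$, and put $f_b=b^{-2}R_bf$ and $f_0=f''/2$. Applying \eqref{eq:add} to $f(N^{1/4}\,\cdot)$ gives
\begin{align*}
\sqrt N\{\mu_{N,k+1}(f)-\mu_{N,k}(f)\}
=\frac{N}{N-k}\,N^{1/4}\,\E\sum_{i\notin S_k}a_i^2f_{b_i}(W_k)+O(N^{-1/2}).
\end{align*}
We show that the indicator of $i\notin S_k$ may be replaced by its mean. By \eqref{eq:local-mass} with one fixed $B$, we have $\mu_{N,k}(|f_b|)=O(1/(1+|b|))$ uniformly in $b$. So, for any $L>0$, the terms with $|b_i|>L$ contribute $O(1/L)$, with or without the indicator. For the other terms, consider
\begin{align*}
\Xi(x)=\sum_{|b_i|\le L}a_i^2\Bigl(\one\{i\notin S_k\}-\frac{N-k}{N}\Bigr)f_{b_i}(x).
\end{align*}
This random function is supported in a fixed bounded interval $J$. Since $\Var(\sum_{i\in S_k}y_i)\le\sum_iy_i^2$ for any vector $y$, and $\sum_{|b_i|\le L}a_i^4\le L^2N^{-1/2}$, we have $\sup_x\E\,\Xi'(x)^2=O(N^{-1/2})$. Integrating over $J$ gives $\E\|\Xi\|_\infty^2=O(N^{-1/2})$. By Cauchy--Schwarz,
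\begin{align*}
N^{1/4}\,\E|\Xi(W_k)|=O\bigl(\mP\{W_k\in J\}^{1/2}\bigr)=O(N^{-1/8}).
\end{align*}
As $L$ is arbitrary, it follows that
\begin{align*}
\sqrt N\{\mu_{N,k+1}(f)-\mu_{N,k}(f)\}=\int\mu_{N,k}(f_b)\,\nu_N(db)+o(1).
\end{align*}
The functions $b\mapsto\mu_{N,k}(f_b)$ vanish uniformly at infinity, and they are uniformly Lipschitz by \eqref{eq:taylor} and \eqref{eq:local-mass}. We can therefore sum over $k$ and pass to the limit by dominated convergence. The same argument applies to \eqref{eq:remove}, with the indicator of $i\in S_k$. The two limits are
\begin{align}
\frac{d}{dz}\mu_z(f)=\int\mu_z(f_b)\,\nu(db),
\qquad
-\frac{d}{dz}\mu_z(f)=\int\mu_z(f_{-b})\,\nu(db).
\label{eq:evolution}
\end{align}
They hold for every $z$, because the right sides are continuous in $z$.

\emph{Periodicity.} Let $U_z(y)=\int f(x+y)\,\mu_z(dx)$. This is a smooth function of $y$, bounded together with each of its derivatives. Adding the equations in \eqref{eq:evolution} for translates of $f$ gives
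\begin{align*}
\int\frac{U_z(y+b)+U_z(y-b)-2U_z(y)}{b^2}\,\nu(db)=0,\qquad y\in\R,
\end{align*}
where integrands are extended to $b=0$ by continuity. The operator on the left generates a symmetric L\'evy process $\xi$ with
\begin{align*}
\E e^{\mathrm i\theta\xi_1}=\exp\Bigl\{-\int\frac{2(1-\cos\theta b)}{b^2}\,\nu(db)\Bigr\}.
\end{align*}
By Dynkin's formula, $U_z(y)=\E U_z(y+\xi_1)$. The theorem of \citet{cd} states that a bounded continuous solution of this equation is invariant under the closed subgroup generated by the support of $\xi_1$. Since $\nu\ne0$, this subgroup is $\R$ or $d\Z$ for some $d>0$.

In the first case, $U_z(y)$ does not depend on $y$, and by \eqref{eq:evolution} it does not depend on $z$ either. We then take $d=1$ and $\beta=0$. In the second case, the characteristic function equals $1$ at $\theta=2\pi/d$, so $\nu$ is concentrated on $d\Z\setminus\{0\}$. Since $U_z$ is $d$-periodic, the first equation in \eqref{eq:evolution} becomes
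\begin{align*}
\partial_zU_z=-\beta\,U_z',\qquad\beta=\int b^{-1}\,\nu(db),\qquad|\beta|\le\tau^2/d.
\end{align*}
In both cases, $U_z(y)=U_0(y-\beta z)$ for every $f$, and $\mu=\mu_0$ is $d$-periodic. Finally, apply the limiting form of \eqref{eq:local-mass} to $J=[0,nd)$, divide by $n$, and let $n\to\infty$ and then $B\to\infty$. This gives the bound on $\mu([0,d))$.
\end{proof}

The following lemma identifies the periodic profile produced by $|x|^p$. The equality in part (b) is the reason that our upper and lower constants agree.

\begin{lemma}\label{lem:periodic}
Let $1\le p<3$, let $Q_M(x)=\sum_{\ell\in\Z}r_M(x+\ell)$, and define
\begin{align*}
Q(x)=-\frac{4\Gamma(p+1)\sin(\pi p/2)}{(2\pi)^{p+1}}\sum_{\ell=1}^\infty\frac{\cos(2\pi\ell x)}{\ell^{p+1}},
\qquad Q^{(s)}(x)=\E Q(x+sZ).
\end{align*}
\begin{enumerate}
\item[(a)] For all $M>0$, $\|Q_M-\int_0^1Q_M-Q\|_\infty\le CM^{p-3}$.
\item[(b)] For all $s\ge0$, $\max Q-\max Q^{(s)}=\max(Q-Q^{(s)})=\omega_p(s)$.
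\item[(c)] The function $s^{-(p+1)/2}\omega_p(s)$ attains its maximum on $(0,\infty)$, and the maximum is positive if $p\ne2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Away from $\theta=0$, the Fourier transform of the tempered distribution $|x|^p$ is the function $-2\Gamma(p+1)\sin(\pi p/2)|\theta|^{-p-1}$. That of $g_M$ is bounded in modulus by $\theta^{-4}\|g_M^{(4)}\|_{L^1(\R)}=CM^{p-3}\theta^{-4}$. The $\ell$th Fourier coefficient of $Q_M$ is the Fourier transform of $r_M=|x|^p-g_M$ at $2\pi\ell$. Summing the errors over $\ell\ne0$ proves (a).

Parts (b) and (c) are trivial for $p=2$, so let $p\ne2$. The wrapped normal density $\vartheta_t(x)=1+2\sum_{\ell\ge1}e^{-2\pi^2\ell^2t}\cos(2\pi\ell x)$ is largest at $0$ and smallest at $1/2$, by Jacobi's triple product formula. Put $u(t)=t^{(p-1)/2}$ for $t>0$, and $u(t)=0$ otherwise. Termwise integration gives
\begin{align*}
Q=c\int_0^\infty(\vartheta_t-1)u(t)\,dt,\qquad Q^{(s)}=c\int_0^\infty(\vartheta_t-1)u(t-s^2)\,dt,
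\end{align*}
for a constant $c$ with the sign of $p-2$. Since $u$ is nonnegative and nondecreasing, $Q$, $Q^{(s)}$ and $Q-Q^{(s)}$ have a common maximizer. It is $0$ if $p>2$ and $1/2$ if $p<2$. Evaluating at this point proves (b).

As $s\to\infty$, $\omega_p(s)\to\max Q>0$. As $s\to0$, $\omega_p(s)=O(s^2)$. For $p>2$ this follows termwise from the series, and for $p<2$ it follows from the integrals above and $0\le1-\vartheta_t(1/2)\le Ce^{-t}$. Since $(p+1)/2<2$, the function in (c) tends to zero at both ends of $(0,\infty)$, which proves (c).
\end{proof}

The last lemma gives the hypergeometric probabilities used in both lower bounds. Write $\kl(y,x)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x}$.

\begin{lemma}\label{lem:stirling}
Suppose that $m/\sqrt N\to u\in(0,\infty)$, and let $H_k=|S_k\cap\{1,\ldots,m\}|$. Uniformly for $x=k/N$ and $y=j/m$ in compact subsets of $(0,1)$,
\begin{align*}
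\mP\{H_k=j\}=\frac{1+o(1)}{\sqrt{2\pi my(1-y)}}\exp\Bigl\{-m\kl(y,x)-\frac{u^2(y-x)^2}{2x(1-x)}\Bigr\}.
\end{align*}
\end{lemma}

\begin{proof}
In terms of falling factorials, the probability is $\binom mj(k)_j(N-k)_{m-j}/(N)_m$. For $n\asymp N$ and $l=O(\sqrt N)$, we have $(n)_l=n^l\exp\{-l^2/(2n)+O(N^{-1/2})\}$. Apply this three times, use Stirling's formula for $\binom mj$, and note that $y^2/x+(1-y)^2/(1-x)-1=(y-x)^2/\{x(1-x)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
\emph{Upper bound.} Let $N>25$. By \eqref{eq:reduction}, it suffices to bound $F_\phi(k)$ for each $k$. The cases $k=0,N$ are trivial. Taking complements and reflecting $\phi$ if necessary, we may assume that $1\le k\le N/2$. The conditional mean $\E[T_j\mid S_k]$ equals $(j/k)T_k$ for $j\le k$, and $\{(N-j)/(N-k)\}T_k$ for $j\ge k$. Hence
\begin{align*}
\E[T_{K_q}\mid S_k]=\theta T_k,\qquad\theta=1-\E\Bigl(1-\frac{K_q}{k}\Bigr)_+-\frac{\E(K_q-k)_+}{N-k}.
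\end{align*}
Put $k'=\max(k,\sqrt N)$, and choose $q$ so that $Nq=k'+\sqrt N$. The inequality $(y-\sqrt N)_+\le y^2/(4\sqrt N)$ gives
\begin{align*}
\E\Bigl(1-\frac{K_q}{k}\Bigr)_+\le\frac{\E(k'-K_q)_+}{k'}\le\frac{Nq}{4k'\sqrt N}\le\frac1{2\sqrt N}.
\end{align*}
Also, $\E(K_q-k)_+\le2\sqrt N+\frac12\E|K_q-Nq|\le\frac94\sqrt N$. Thus $\theta\ge1-5/\sqrt N$. Jensen's inequality gives $F_\phi(k)\le\E\phi(T_{K_q}/\theta)\le\calI(\phi,a/\theta)$, as required.

\emph{Lower bound.} Let $m=\lfloor\sqrt N\rfloor$, $t=m/4$ and $a_i=\one\{i\le m\}-m/N$, so that $T_k=H_k-mk/N$. For fixed $\delta\in[0,1]$, put
\begin{align*}
\Phi_\delta(k)=\E(T_k-t+\delta)_+^\alpha.
\end{align*}
Since $T_k\le m$, we have $(1+\delta/m)T_k\le T_k+\delta$. By \eqref{eq:reduction}, it is enough to find $\delta>0$ such that
\begin{align}
\max_q\E\Phi_\delta(K_q)<\max_k\Phi_0(k)\qquad\text{for all large }N.
\label{eq:target}
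\end{align}

The function $I(x)=\kl(x+1/4,x)$ is convex and analytic on $(0,3/4)$, with $I(0+)=\infty$ and $I'(3/4-)=\infty$. It therefore has a unique minimizer $x_*\in(0,3/4)$. Let $\lambda>0$ be the derivative of $\kl(\cdot,x_*)$ at $x_*+1/4$, and define
\begin{align*}
\Lambda(y)=\sum_{j\in\Z}(j-y)_+^\alpha e^{-\lambda(j-y)}.
\end{align*}
This function is continuous, positive and $1$-periodic. It is not constant, because its first Fourier coefficient has modulus $\Gamma(\alpha+1)|\lambda+2\pi\mathrm i|^{-\alpha-1}$. Consequently,
\begin{align*}
\Lambda_*:=\max_y\E\Lambda\bigl(y+\sqrt{x_*(1-x_*)}\,Z\bigr)<\max\Lambda.
\end{align*}

Suppose first that $x=k/N\to x_*$. For bounded $j-mx-t$, Lemma~\ref{lem:stirling} gives
\begin{align*}
\mP\{H_k=j\}=(1+o(1))\,B_N\,e^{-m\{I(x)-I(x_*)\}}e^{-\lambda(j-mx-t)},
\end{align*}
where $B_N$ is a fixed positive multiple of $m^{-1/2}e^{-mI(x_*)}$. The ratio $\mP\{H_k=j+1\}/\mP\{H_k=j\}$ decreases in $j$, so the probabilities decay at least geometrically for larger $j$. We may therefore sum over $j$ to obtain
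\begin{align}
\Phi_\delta(k)=(1+o(1))\,B_N\,e^{-m\{I(x)-I(x_*)\}}e^{\lambda\delta}\Lambda(mx+t-\delta).
\label{eq:tail}
\end{align}
Suppose instead that $x\to x_0\in[0,1]\setminus\{x_*\}$. The Chernoff bound for sampling without replacement \citep[Theorems~1 and~4]{hoeffding} gives
\begin{align*}
\Phi_\delta(k)\le m^\alpha\,\mP\{T_k\ge t-1\}\le m^\alpha\exp\{-m\kl(x+1/4-1/m,x)\}=o(B_N).
\end{align*}
Here $\kl(y,x)=\infty$ for $y>1$, and the last step uses the lower semicontinuity of $\kl$. Together, the two cases show that $\max_k\Phi_\delta(k)=O(B_N)$.

Choose $k$ with $|x-x_*|\le2/m$ such that $mx+t$ is within $m/N$ of a maximizer of $\Lambda$. Since $I'(x_*)=0$, \eqref{eq:tail} gives
\begin{align*}
\liminf_{N\to\infty}B_N^{-1}\max_k\Phi_0(k)\ge\max\Lambda.
\end{align*}
Now consider any sequence $q=q_N$, and pass to a subsequence with $q\to q_0$. Then $K_q/N\to q_0$ in probability. If $q_0\ne x_*$, it follows that $\E\Phi_\delta(K_q)=o(B_N)$. If $q_0=x_*$, then $mK_q/N-mq$ converges in law to $\sqrt{x_*(1-x_*)}\,Z$, and we apply \eqref{eq:tail} with $I(x)\ge I(x_*)$. Hence
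\begin{align*}
\limsup_{N\to\infty}B_N^{-1}\max_q\E\Phi_\delta(K_q)\le e^{\lambda\delta}\Lambda_*.
\end{align*}
Any $\delta\in(0,1]$ with $e^{\lambda\delta}\Lambda_*<\max\Lambda$ satisfies \eqref{eq:target}, and we take $\delta_\alpha=\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barber(2024)]{barber}
Barber, R.~F. (2024). Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457.

\bibitem[Bardenet and Maillard(2015)]{bm}
Bardenet, R. and Maillard, O.-A. (2015). Concentration inequalities for sampling without replacement. \emph{Bernoulli}, 21:1361--1385.

\bibitem[Bentkus(2004)]{bentkus}
Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Ann. Probab.}, 32:1650--1673.

\bibitem[Cheng and Barber(2026)]{cb}
Cheng, C. and Barber, R.~F. (2026). Concentration inequalities for exchangeable tensors and matrix-valued data. arXiv:2601.20152.

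\bibitem[Choquet and Deny(1960)]{cd}
Choquet, G. and Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris}, 250:799--801.

\bibitem[Diaconis and Freedman(1980)]{df}
Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.}, 8:745--764.

\bibitem[Diaconis and Zabell(1991)]{dz}
Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statist. Sci.}, 6:284--302.

\bibitem[Esseen(1945)]{esseen}
Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.}, 77:1--125.

\bibitem[Herscovici and Spektor(2018)]{hs}
Herscovici, O. and Spektor, S. (2018). The best constant in the Khinchine inequality for slightly dependent random variables. arXiv:1806.03562.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.

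\bibitem[H\"oglund(1978)]{hoglund}
H\"oglund, T. (1978). Sampling from a finite population. A remainder term estimate. \emph{Scand. J. Statist.}, 5:69--71.

\bibitem[Ivanisvili and Xie(2026)]{ix}
Ivanisvili, P. and Xie, X. (2026). Grokability in five inequalities. arXiv:2605.05193.

\bibitem[Lee and Kim(2026)]{lk}
Lee, S. and Kim, I. (2026). A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900.

\bibitem[Lin et~al.(2026)]{lin}
Lin, F., Frei, S., and de~la Pe\~na, V.~H. (2026). Bounded difference concentration for infinitely exchangeable sequences with applications to AI benchmark uncertainty. arXiv:2606.17426.

\bibitem[Pinelis(2006)]{pinelis}
Pinelis, I. (2006). On normal domination of (super)martingales. \emph{Electron. J. Probab.}, 11:1049--1070.

\bibitem[Serfling(1974)]{serfling}
Serfling, R.~J. (1974). Probability inequalities for the sum in sampling without replacement. \emph{Ann. Statist.}, 2:39--48.

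\bibitem[Spektor(2017)]{spektor}
Spektor, S. (2017). Restricted Khinchine inequality. arXiv:1708.08095.

\bibitem[Stein(1986)]{stein}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

\bibitem[von Bahr(1965)]{vonbahr}
von Bahr, B. (1965). On the convergence of moments in the central limit theorem. \emph{Ann. Math. Statist.}, 36:808--818.

\end{thebibliography}

\end{document}
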